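\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Central Limit Theorems and Ridge Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error in the multivariate central limit theorem need not depend explicitly on the dimension when the test function is a single-layer neural network. Banerjee and Kuchibhotla proved this for ReLU and squared ReLU networks, and for Barron functions, by integrating the non-uniform Berry--Esseen inequality. In this article, we give a short, self-contained proof that uses no Berry--Esseen inequality. One explicit solution of Stein's equation and one elementary estimate handle both activation functions. The proof also gives explicit constants and removes a logarithmic moment from the squared ReLU bound.
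\end{abstract}

\section{Description of the problem}\label{sec:problem}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with mean zero and finite second moments. Write $S_{n,X}=n^{-1/2}\sum_{k=1}^nX_k$ and $\Sigma=\mathrm{Var}(S_{n,X})$, and let $Z\sim\mathcal N(0,\Sigma)$. The quantity of interest is
\[
\Delta_f=\abs{\E f(S_{n,X})-\E f(Z)}
\]
for a single-layer network
\begin{equation}\label{eq:network}
f(x)=v\int_{[0,1]\times\{a:\norm{a}_1=1\}}\eta(t,a)\,(a^\top x-t)_+^{s-1}\,dP(t,a),\qquad x\in\R^d .
\end{equation}
Here $v\in\R$, $P$ is a probability measure, and $\eta$ is measurable with values $\pm1$. The activation is the ReLU when $s=2$ and the squared ReLU when $s=3$.

The main quantitative result of \citet{BK}, their Theorem 5.4, bounds $\Delta_f$ by truncated moments of the projections $a^\top X_k$. Their Theorems 5.5 and 5.6 apply it to Barron functions. All the difficulty lies in two univariate estimates, their Theorems 5.2 and 5.3. These are obtained by two separate calculations from the non-uniform Berry--Esseen inequality, which is quoted.

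In this paper, we prove both univariate estimates directly. For the test function $(x-t)_+^p$ with $p\in\{1,2\}$, the solution $F$ of Stein's equation has a very simple second derivative: $|F''|$ increases up to $t$ and decreases afterwards. One inequality bounds both its height and its area, and nothing else is needed. The argument uses no smoothing, truncation of the summands, characteristic functions or concentration inequalities, and it quotes no bound from the literature.

Section~\ref{sec:survey} states the theorem to be proved and reviews earlier work. Section~\ref{sec:level} records the level-set inequality of \citet{BK}. Section~\ref{sec:stein} contains the univariate proof, followed by the bounds for networks and Barron functions. Section~\ref{sec:discussion} is a brief discussion.

\section{Literature Survey}\label{sec:survey}

We first fix notation. Put $\norm{a}_\Sigma=(a^\top\Sigma a)^{1/2}$ and
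\begin{align*}
M_2(a)&=\frac1n\sum_{k=1}^n\E\Big[(a^\top X_k)^2\,\I\big(|a^\top X_k|\ge\sqrt n\norm{a}_\Sigma\big)\Big],\\
M_3(a)&=\frac{1}{n^{3/2}\norm{a}_\Sigma}\sum_{k=1}^n\E\Big[|a^\top X_k|^3\,\I\big(|a^\top X_k|<\sqrt n\norm{a}_\Sigma\big)\Big].
\end{align*}
Let $M_2^{\log}(a)$ be $M_2(a)$ with the factor $\ln(e|a^\top X_k|/\norm{a}_\Sigma)$ inserted in the $k$-th expectation. This factor is at least one on the event in question, so $M_2\le M_2^{\log}$. If $\norm{a}_\Sigma=0$, then $a^\top S_{n,X}=a^\top Z=0$ almost surely, and we read every term attached to such a direction as zero. Suprema over $a$ are taken over $\norm{a}_1=1$.

\begin{theorem}[\citealp{BK}, Theorem 5.4]\label{thm:BK}
There is an absolute constant $A$ such that every $f$ of the form \eqref{eq:network} satisfies
\begin{align}
\Delta_f&\le A|v|\Big\{\sup_a\frac{M_2(a)}{\norm{a}_\Sigma}+\sup_a\frac{M_3(a)}{2\norm{a}_\Sigma}\Big\}&&\text{if }s=2,\label{eq:BK2}\\
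\Delta_f&\le 2A|v|\Big\{\sup_aM_2^{\log}(a)+\sup_aM_3(a)\Big\}&&\text{if }s=3.\label{eq:BK3}
\end{align}
\end{theorem}

\noindent\textbf{Note}: The printed statement asks for \eqref{eq:network} only on $D=[-1,1]^d$, but its proof substitutes $S_{n,X}$ and $Z$ into that formula. We have stated the hypothesis as it is used there. A hypothesis on $D$ alone cannot suffice: take $d=n=1$, a random sign $X_1$, $f(x)=\I(|x|>1)$ and $v=0$.

\paragraph{The original route.}
\citet{BK} rely on the non-uniform Berry--Esseen inequality of \citet{Bikelis}, in the form given by \citet{Shevtsova}. Its classical proof combines truncation, exponential tilting, the uniform Berry--Esseen theorem and a large deviation bound; see \citet{Pinelis}. The proof of \citet{ChenShao} combines Stein's method with a non-uniform concentration inequality.

\paragraph{Related uses of Stein's method.}
We use the method of \citet{Stein}. The closest earlier work is the following.
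\begin{enumerate}
\item Lemma~\ref{lem:loo} below is the standard leave-one-out computation; see \citet{Erickson}, \citet{BarbourHall} and \citet[Chapter 3]{CGS}. Together with derivative bounds for the Stein solution of a general Lipschitz function, it gives the $L_1$ Berry--Esseen bound, which covers the case $s=2$ of Theorem~\ref{thm:BK}. \citet{PartII} points out the relevance of $L_1$ bounds to the ReLU.
\item Derivative bounds for general smooth test functions are collected in \citet[Theorem 1.6]{RapinSwan}. Quoting them would give the first bound of Theorem~\ref{thm:relu} with a better constant, but not the second, which decays in $t$. \citet{Daly} represents derivatives of Stein solutions through derivatives of the Mills ratio. Our formula \eqref{eq:q} can be viewed as a special case, although we derive it directly.
\item Under the name \emph{call function}, the ReLU was treated by Stein's method by \citet{ElKarouiJiao} and by \citet{Jong}, who gives uniform and non-uniform bounds.
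\end{enumerate}
The method is therefore classical. Our contribution is the short estimate \eqref{eq:key} and its use in Theorem~\ref{thm:relu}. They replace both the general derivative bounds and the inequality of Bikelis, for both powers at once and under finite variances only.

\section{Level sets and bounded functions}\label{sec:level}

The starting point of \citet{BK} is their Theorem 3.1. We do not need it later, but include it for completeness. The proof is the usual layer-cake formula; compare \citet[Eq.~(1)]{PartII}. Integrating from $\inf f$ avoids any separation of signs.

\begin{theorem}
Let $f$ be bounded and Borel measurable, and let $A_t=\{x:f(x)\ge t\}$. Then
\[
\Delta_f\le2\norm{f}_\infty\sup_{t\in\R}\abs{\P(S_{n,X}\in A_t)-\P(Z\in A_t)}.
\]
\end{theorem}

\begin{proof}
Evaluate $f(x)=\inf f+\int_{\inf f}^{\sup f}\I(x\in A_t)\,dt$ at $S_{n,X}$ and at $Z$, take expectations, and subtract. The range of integration has length at most $2\norm{f}_\infty$.
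\end{proof}

\section{Stein's equation and ridge functions}\label{sec:stein}

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. The real random variables $W_1,\dots,W_n$ are independent, with mean zero and finite variances $\sigma_k^2$. We set
\[
S=\sum_{k=1}^nW_k,\qquad Y_k=S-W_k,\qquad B^2=\sum_{k=1}^n\sigma_k^2>0 .
\]

\begin{lemma}\label{lem:loo}
Suppose $B=1$. Let $F\in C^1(\R)$ have a bounded derivative, and put
\[
\delta_k(w)=\E F'(Y_k+w)-\E F'(Y_k).
\]
If $|\delta_k(w)|\le\rho(|w|)$ for all $k$ and $w$, where $\rho$ is bounded and non-decreasing, then
\[
\abs{\E[SF(S)-F'(S)]}\le2\sum_{k=1}^n\E\big[W_k^2\rho(|W_k|)\big].
\]
\end{lemma}

\begin{proof}
We have $F(S)=F(Y_k)+W_k\int_0^1F'(Y_k+uW_k)\,du$. Since $W_k$ is centered and independent of $Y_k$,
\[
\E[W_kF(S)]-\sigma_k^2\,\E F'(S)=\int_0^1\E\big[W_k^2\delta_k(uW_k)\big]\,du-\sigma_k^2\,\E\delta_k(W_k).
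\]
In absolute value this is at most $\E[W_k^2\rho(|W_k|)]+\E[W_k^2]\,\E\rho(|W_k|)$. The second term is at most the first, because two non-decreasing functions of $|W_k|$ have non-negative covariance. Now sum over $k$.
\end{proof}

\subsection{Bounds for the ReLU and its square}

\begin{lemma}\label{lem:solution}
Let $p\in\{1,2\}$, $t\ge0$ and $T=1+t$. There is $F\in C^1(\R)$, smooth away from $t$, with
\begin{equation}\label{eq:stein}
xF(x)-F'(x)=(x-t)_+^p-\E(G-t)_+^p ,
\end{equation}
such that $q=|F''|$, with the convention $q(t)=0$, satisfies for all $x$
\begin{equation}\label{eq:bounds}
q(x)\le4,\qquad |x-t|\,q(x)\le\int_\R q\le5T^{p-2}.
\end{equation}
\end{lemma}

\begin{proof}
The ratio $R(x)=\Phi(x)/\varphi(x)=\int_0^\infty e^{xu-u^2/2}\,du$ has the positive derivatives
\[
R^{(j)}(x)=\int_0^\infty u^je^{xu-u^2/2}\,du=\frac{\E(G+x)_+^j}{\varphi(x)} .
\]
Let $i,j\in\{1,2\}$. The last expression gives $\varphi(t)R^{(i)}(t)\le(1+t^2)^{i/2}\le T^i$. The integral and the inequality $u^2/2\ge u-1/2$ give $R^{(j)}(-t)\le\sqrt e\,j!\,T^{-j-1}$. Hence
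\begin{equation}\label{eq:key}
K_{ij}:=\varphi(t)\,R^{(i)}(t)\,R^{(j)}(-t)\le\sqrt e\,j!\,T^{i-j-1}.
\end{equation}

Put $\alpha=\E(G-t)_+^p=\varphi(t)R^{(p)}(-t)$ and $\beta=\E(t-G)_+^p=\varphi(t)R^{(p)}(t)$. The function
\[
F(x)=\frac1{\varphi(x)}\int_x^\infty\big\{(y-t)_+^p-\alpha\big\}\varphi(y)\,dy
\]
is $C^1$ and solves \eqref{eq:stein}. The integral over the whole line vanishes, so $F(x)=\alpha R(x)$ for $x\le t$. For $x\ge t$, write the polynomial $(y-t)^p-\alpha$ as $c_0+c_1y+c_2(y^2-1)$. Since $y\varphi=-\varphi'$ and $(y^2-1)\varphi=-(y\varphi)'$, we get $F(x)=c_0R(-x)+c_1+c_2x$. Here $c_0=\E(G-t)^p-\alpha=(-1)^p\beta$. Thus, for both values of $p$,
\begin{equation}\label{eq:q}
q(x)=\begin{cases}\alpha R''(x),&x<t,\\ \beta R''(-x),&x>t.\end{cases}
\end{equation}

So $q$ increases on $(-\infty,t)$ and decreases on $(t,\infty)$, which gives $|x-t|\,q(x)\le\int q$. Finally, by \eqref{eq:key},
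\begin{align*}
\sup q&=\max\{\alpha R''(t),\beta R''(-t)\}=\max\{K_{2p},K_{p2}\}\le2\sqrt e<4,\\
\int_\R q&\le\alpha R'(t)+\beta R'(-t)=K_{1p}+K_{p1}\le\sqrt e\,(2T^{-p}+T^{p-2})\le5T^{p-2}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:relu}
For $p\in\{1,2\}$ and $r>0$, let $L_p(r)=r^{p-2}\sum_{k=1}^n\E\big[W_k^2\min\{1,|W_k|/r\}\big]$. Then, for every $t\ge0$,
\[
\abs{\E(S-t)_+^p-\E(BG-t)_+^p}\le\min\big\{10\,L_p(B),\ 104\,L_p(B+t)\big\}.
\]
\end{theorem}

\begin{proof}
Both sides are homogeneous of degree $p$ in $(W_1,\dots,W_n,t)$, so we may take $B=1$. Let $F$ be as in Lemma~\ref{lem:solution}. Its derivative is Lipschitz and bounded by \eqref{eq:bounds}, and the left side equals $|\E[SF(S)-F'(S)]|$ by \eqref{eq:stein}. Again by \eqref{eq:bounds},
\begin{equation}\label{eq:delta}
|\delta_k(w)|\le\min\{4|w|,\,5T^{p-2}\}.
\end{equation}
Lemma~\ref{lem:loo} with $\rho(r)=5\min\{1,r\}$ proves the first bound.

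For the second, let $|w|\le T/2$, $y\in\R$ and $x=y+w$. Then $T/2\le T-w\le(1+y)+|x-t|$. Multiplying by $T$ and using $T(1+y)\le T^2/4+(1+y)^2$, we obtain
\[
T^2/4\le(1+y)^2+T|x-t| .
\]
Multiply by $q(x)$, apply \eqref{eq:bounds}, put $y=Y_k$ and take expectations. As $\E(1+Y_k)^2\le2$,
\[
\E q(Y_k+w)\le4T^{-2}(8+5T^{p-1})\le52\,T^{p-3}.
\]
Integration in $w$ gives $|\delta_k(w)|\le52\,T^{p-3}|w|$ for $|w|\le T/2$. For larger $|w|$ we use \eqref{eq:delta}. Lemma~\ref{lem:loo} therefore applies with $\rho(r)=52\,T^{p-2}\min\{1,r/T\}$, and this proves the second bound.
\end{proof}

\noindent\textbf{Note}: Only the first bound is needed for networks. The second recovers the univariate theorems of \citet{BK}, because
\[
L_p(r)=r^{p-2}\sum_{k=1}^n\E\big[W_k^2\,\I(|W_k|\ge r)\big]+r^{p-3}\sum_{k=1}^n\E\big[|W_k|^3\,\I(|W_k|<r)\big].
\]
For $p=1$ it gives their Theorem 5.2 with $A=208$, and improves the factor $1/B$ in their first term to $1/(B+t)$. For $p=2$ it gives their Theorem 5.3 with $A=52$ and with both logarithmic terms deleted. The factor $\ln|W_k|$ printed in that theorem should be $\ln(|W_k|/B)$, as in their later use of it; otherwise the bound is negative for $n=1$, $t=0$ and $W_1=\pm B$ with $B<1/e$. With this correction, the deleted terms are non-negative.

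\subsection{Bounds for single-layer networks and Barron functions}

\begin{theorem}\label{thm:network}
Let $f$ be the sum of a network \eqref{eq:network}, with $s\in\{2,3\}$, and a polynomial of degree at most two. Then
\begin{equation}\label{eq:main}
\Delta_f\le10\,|v|\int\norm{a}_\Sigma^{s-3}\big\{M_2(a)+M_3(a)\big\}\,dP(t,a).
\end{equation}
In particular, Theorem~\ref{thm:BK} holds with $A=20$, even with $M_2$ in place of $M_2^{\log}$.
\end{theorem}

\begin{proof}
The polynomial does not contribute, since $S_{n,X}$ and $Z$ have the same mean and covariance. Put $p=s-1$. As $(a^\top x-t)_+^p\le\norm{x}_\infty^p$, Fubini's theorem gives
\[
\Delta_f\le|v|\int\abs{\E(a^\top S_{n,X}-t)_+^p-\E(a^\top Z-t)_+^p}\,dP(t,a).
\]
The integrand vanishes if $\norm{a}_\Sigma=0$. Otherwise, apply the first bound of Theorem~\ref{thm:relu} to $W_k=a^\top X_k/\sqrt n$, for which $B=\norm{a}_\Sigma$ and $L_p(B)=\norm{a}_\Sigma^{s-3}\{M_2(a)+M_3(a)\}$.
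\end{proof}

This completes the proof of the main theorem. We turn to Theorems 5.5 and 5.6 of \citet{BK}. The representation in the next statement is due to \citet{KB}; we derive it from Taylor's formula for both values of $s$ together.

\begin{theorem}\label{thm:barron}
Let $s\in\{2,3\}$. Let $f:D\to\R$ be given by $f(x)=\int_{\R^d}e^{i\omega^\top x}\mathcal F(f)(\omega)\,d\omega$, with $\mathcal F(f)$ integrable and
\[
v_{f,s}=\int_{\R^d}\norm{\omega}_1^s\,|\mathcal F(f)(\omega)|\,d\omega<\infty .
\]
Then $f$ equals, on $D$, its Taylor polynomial of degree $s-1$ at the origin plus a network \eqref{eq:network} with $|v|\le2v_{f,s}$. Extended to $\R^d$ by this representation, $f$ satisfies
\[
\Delta_f\le20\,v_{f,s}\,\sup_a\,\norm{a}_\Sigma^{s-3}\big\{M_2(a)+M_3(a)\big\}.
\]
In particular, \eqref{eq:BK2} and \eqref{eq:BK3} hold with $A=20$ and $2v_{f,s}$ in place of $|v|$.
\end{theorem}

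\begin{proof}
For a smooth function $\psi$ and $|z|\le1$, Taylor's formula reads
\[
\psi(z)=\sum_{j<s}\frac{\psi^{(j)}(0)}{j!}z^j+\frac1{(s-1)!}\sum_{\varepsilon=\pm1}\int_0^1\varepsilon^s\psi^{(s)}(\varepsilon t)\,(\varepsilon z-t)_+^{s-1}\,dt .
\]
Write $\mathcal F(f)(\omega)=e^{ib(\omega)}|\mathcal F(f)(\omega)|$. For $\omega\ne0$ and $x\in D$, take $\psi(z)=\cos(\norm{\omega}_1z+b(\omega))$ and $z=\omega^\top x/\norm{\omega}_1$, and integrate against $|\mathcal F(f)(\omega)|\,d\omega$. The left side becomes $f(x)$, since $f$ is real. The first sum becomes the Taylor polynomial of $f$, by differentiation under the integral.

On setting $a=\varepsilon\omega/\norm{\omega}_1$, the remainder becomes $\int(a^\top x-t)_+^{s-1}\,d\mu(t,a)$ for a signed measure $\mu$ that does not depend on $x$. Its total variation $v$ is at most $2v_{f,s}$, because $|\psi^{(s)}|\le\norm{\omega}_1^s$. Write $d\mu=v\,\eta\,dP$ by the Hahn decomposition and apply Theorem~\ref{thm:network}.
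\end{proof}

\noindent\textbf{Note}: Some extension beyond $D$ is needed to define $\E f(Z)$, and the one above is the one used in the proofs of \citet{BK}. Their bounds, and ours, fail if $f$ is instead extended by its Fourier integral. To see this, take $d=n=1$, $X_1=\pm B$ with equal probabilities, and $f(x)=e^{-x^2/(2B^2)}$ on $\R$. Then $\Delta_f=2^{-1/2}-e^{-1/2}>0$ for every $B$. But $v_{f,s}=B^{-s}\E|G|^s$, so all the right sides are $O(1/B)$ as $B\to\infty$.

\section{Discussion}\label{sec:discussion}

The network bound rests on two facts about the function $q$ in \eqref{eq:q}: its height is at most $4$ and its area is at most $5$. The decay in the threshold $t$ comes from the finer area bound, the monotonicity of $q$ on each side of $t$, and the variance of the sum. We have not optimized the constants.

The logarithm in \eqref{eq:BK3} arises from integrating absolute errors over level sets, and it disappears when the squared ReLU is treated directly. For identically distributed summands with a fixed law, the right side of \eqref{eq:main} therefore tends to zero under finite second moments alone, by dominated convergence, whereas the right side of \eqref{eq:BK3} may be infinite for every $n$.

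\begin{thebibliography}{}

\bibitem[Banerjee and Kuchibhotla(2023)]{BK}
Banerjee, A. and Kuchibhotla, A.~K. (2023).
\newblock Central limit theorems and approximation theory: Part I.
\newblock {\em arXiv preprint arXiv:2306.05947}.

\bibitem[Barbour and Hall(1984)]{BarbourHall}
Barbour, A.~D. and Hall, P. (1984).
\newblock Stein's method and the Berry--Esseen theorem.
\newblock {\em Australian Journal of Statistics}, 26:8--15.

\bibitem[Bikelis(1966)]{Bikelis}
Bikelis, A. (1966).
\newblock Estimates of the remainder term in the central limit theorem.
\newblock {\em Litovsk. Mat. Sb.}, 6:323--346.

\bibitem[Chen et~al.(2011)]{CGS}
Chen, L. H.~Y., Goldstein, L., and Shao, Q.-M. (2011).
\newblock {\em Normal Approximation by Stein's Method}.
\newblock Springer.

\bibitem[Chen and Shao(2001)]{ChenShao}
Chen, L. H.~Y. and Shao, Q.-M. (2001).
\newblock A non-uniform Berry--Esseen bound via Stein's method.
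\newblock {\em Probability Theory and Related Fields}, 120:236--254.

\bibitem[Daly(2008)]{Daly}
Daly, F. (2008).
\newblock Upper bounds for Stein-type operators.
\newblock {\em Electronic Journal of Probability}, 13:566--587.

\bibitem[El~Karoui and Jiao(2009)]{ElKarouiJiao}
El~Karoui, N. and Jiao, Y. (2009).
\newblock Stein's method and zero bias transformation for CDO tranche pricing.
\newblock {\em Finance and Stochastics}, 13:151--180.

\bibitem[Erickson(1974)]{Erickson}
Erickson, R.~V. (1974).
\newblock $L_1$ bounds for asymptotic normality of $m$-dependent sums using Stein's technique.
\newblock {\em Annals of Probability}, 2:522--529.

\bibitem[Jongpreechaharn(2016)]{Jong}
Jongpreechaharn, S. (2016).
\newblock {\em Normal approximation for call function via Stein's method}.
\newblock M.Sc. thesis, Chulalongkorn University.

\bibitem[Klusowski and Barron(2018)]{KB}
Klusowski, J.~M. and Barron, A.~R. (2018).
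\newblock Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls.
\newblock {\em IEEE Transactions on Information Theory}, 64(12):7649--7656.

\bibitem[Kuchibhotla(2023)]{PartII}
Kuchibhotla, A.~K. (2023).
\newblock Central limit theorems and approximation theory: Part II.
\newblock {\em arXiv preprint arXiv:2306.14382}.

\bibitem[Pinelis(2013)]{Pinelis}
Pinelis, I. (2013).
\newblock On the nonuniform Berry--Esseen bound.
\newblock {\em arXiv preprint arXiv:1301.2828}.

\bibitem[Rapin and Swan(2026)]{RapinSwan}
Rapin, F. and Swan, Y. (2026).
\newblock Representations of solutions to Stein equations and their derivatives over their support.
\newblock {\em arXiv preprint arXiv:2609.17881}.

\bibitem[Shevtsova(2020)]{Shevtsova}
Shevtsova, I. (2020).
\newblock Lower bounds for the constants in non-uniform estimates of the rate of convergence in the CLT.
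\newblock {\em Journal of Mathematical Sciences}, 248(1):92--98.

\bibitem[Stein(1972)]{Stein}
Stein, C. (1972).
\newblock A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\newblock In {\em Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, pages 583--602.

\end{thebibliography}
\end{document}
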